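# Two Loss Values Suffice for Near-Optimal Client Sampling in Multi-Model Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-model federated learning (MMFL), a server decides in every round which clients train which models. The variance-optimal probabilities depend on all gradient norms, and computing those norms requires every client to differentiate every model. Zhang et al. therefore proposed sampling by loss values. We ask how many loss values are needed to replace a gradient norm, and show that the answer is two. Our method, MMFL-PVR, evaluates each loss at one extra random point and rescales the uploaded gradients. It is exactly unbiased and respects the client and server limits. Up to an arbitrarily small discretization term, its variance exceeds that of optimal gradient-based sampling by at most $\pi/2-1$ times the sum of the squared weighted gradient norms. As the number of models grows, no unbiased protocol has a smaller constant. With one loss value, the best constant grows linearly in the number of models. We also determine what loss reports save over a whole training run. For nonconvex losses on $N$ clients with first-moment smoothness $L$, first-moment heterogeneity $\sigma$ and initial gap $\Delta$, reaching an $\varepsilon$-stationary point takes $\Theta(NL\Delta/\varepsilon^2)$ client contacts without reports and $\Theta(\min\{\sqrt N,\sigma/\varepsilon\}L\Delta/\varepsilon^2)$ with them.

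## 1 Introduction

Federated learning (FL) trains a model on data that stays on client devices [1]. In multi-model FL, the same devices serve several unrelated models [2, 3]. A device can train only a few models per round, and the server can accept only a limited number of updates. The assignment of clients to models is therefore randomized, and its variance slows training.

Zhang et al. [3] study two assignment rules under these limits. MMFL-GVR extends optimal client sampling [4] and minimizes the variance using gradient norms. It is expensive, because even unselected clients must compute gradients for all their models. MMFL-LVR inserts loss values into the same formula and needs only forward passes. It minimizes the variance of the sampled *objective*, which need not control the variance of the sampled *update*.

This leaves a question between the two methods: **how many forward passes does it take to sample as well as if all gradient norms were known?**

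### 1.1 Research Challenges in Loss-Based Sampling

**A few loss values cannot measure a gradient norm.** Two values give one directional derivative. Along a Gaussian direction, its size is the gradient norm times $|Z|$, where $Z$ is standard normal. The usual aggregation divides by the sampling probability, and $\mathbb E[1/|Z|]=\infty$. Inserting this estimate into MMFL-GVR can thus make the variance infinite.

**Resource limits couple the models.** An error in one report changes the probabilities of the same client's other models, and of all other clients. A guarantee must hold whichever limits are active.

**Past updates might make reports unnecessary.** A server can store stale gradients and learn which clients matter. To show that reports are useful, one must rule out every such strategy over an entire run.

### 1.2 Our Contributions

After reviewing related work (Section 2) and the model (Section 3), we prove the following.

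1. We propose **MMFL-PVR**, which has the variance of MMFL-GVR up to a small additive overhead (Section 4.1). It multiplies each gradient by a mean-one random factor, chosen so that the probe reveals the norm of the product exactly. This addresses the first two challenges.
2. We show that the **overhead constant is optimal** for every number of probes as the number of models grows, and we find the exact constant when there are no probes (Section 4.2). When all processors are active, one probe even reproduces the MMFL-GVR assignment distribution exactly.
3. We show that a third loss value supplies the **optimal stale-update weights** of [3], with no gradient computation at inactive clients (Section 5.1).
4. We give **matching upper and lower bounds on client contacts**, with and without reports (Section 5.2). Reports save a factor of order between $\sqrt N$ and $N$, and exact gradient norms save nothing further. This addresses the third challenge.

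Section 6 gives a worked example and Section 7 concludes. The proofs are in the Supplementary Material (Section 8).

## 2 Related Work

**Multi-Model Federated Learning.** Convergence guarantees for simple assignment rules appear in [2]. The constraints, the optimal probabilities and the optimal stale weights used here are from [3]. FedSteer [5] replaces the single stale direction by a subspace. Its variance-optimal coefficients are also defined through the current gradients.

**Sampling with Inexact Scores.** Gradient-norm sampling of clients is analyzed in [4]. Cheaper scores include losses [6] and last-layer gradient bounds [7]. The closest technique to ours is that of Bu et al. [8], who estimate per-example gradient norms from random directional derivatives for private gradient clipping. The fragility of allocations based on noisy scale estimates is known for Neyman allocation [9].

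Using a mean-one nonnegative factor to keep a sampler exact is the idea of pseudo-marginal Monte Carlo [10]. Theorem 3 is in the spirit of the Bernoulli race [11] and uses Cauchy stability as in [12]. Lemma 2 simulates Pareto sampling [13] and uses the conditioning argument of priority sampling [14]. We know of no earlier result that matches gradient-norm sampling with a fixed number of loss values, or that gives the optimal overhead.

**Complexity of Nonconvex Finite Sums.** SPIDER [15] uses $O(N+\sqrt N L_+\Delta/\varepsilon^2)$ gradients, where $L_+$ is the mean-square smoothness constant. This order is optimal even under individual smoothness [16]. Tyurin et al. [17] replace $L_+$ by the average $\bar L$ of the individual constants, and also give refinements for similar clients. Our first-moment constant is at most $\min\{L_+,\bar L\}$. We show that the SPIDER rate with this constant is attainable with reports and unattainable without them.

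Our lower bounds adapt the chains, rotations and soft projection of [18, 19], and the device of hiding only the next link [19]. Randomly assigned links appear in [20]. Dorn [21] compares known and unknown sets of informative components. In these works, information about a component comes from querying it or from prior knowledge, and there are no free loss reports.

## 3 System Model

### 3.1 Problem Formulation

We use the setting of [3]. There are $S$ models. Client $i$ has $B_i$ processors, and there are $V=\sum_iB_i$ processors in total. Each processor trains at most one model per round. The server accepts $m$ updates per round in expectation, where $1\le m\le V$ is an integer.

For a pair $j=(v,s)$, let $f_j:\mathbb R^D\to\mathbb R$ be processor $v$'s share of the objective of model $s$. This is the client's loss, multiplied by its data fraction and divided by $B_i$. It is zero if the client has no data for the model. Thus $F_s=\sum_v f_{v,s}$. At the current weights $w_s$, write
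$$g_j=\nabla f_j(w_s),\qquad a_j=\|g_j\|.$$

**Assumption 1 (Smoothness).** Every $f_j$ has an $L$-Lipschitz gradient, for a known $L$.

### 3.2 Training Procedure

A *$k$-probe protocol* runs one round as follows.

**Reporting:** Each $f_j$ is evaluated at $w_s$ and at up to $k$ further points. These points may be random and may depend on all values seen so far.

**Task Allocation:** The server assigns at most one model to each processor, and at most $m$ tasks in expectation.

**Upload:** Each assigned pair $j$ sends a message that may depend on all of $f_j$.

**Aggregation:** The server outputs an estimate $\widehat G_s$ for every model.

The protocol is *unbiased* if $\mathbb E\widehat G_s=\nabla F_s(w_s)$ for all losses satisfying Assumption 1. Its variance is
$$\mathrm{Var}=\sum_s\mathbb E\|\widehat G_s-\nabla F_s(w_s)\|^2.$$
With one full local gradient per task, MMFL-LVR is a $0$-probe protocol.

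### 3.3 Variance Analysis

Suppose that processors choose models independently with probabilities $p_j$, and that each uploaded gradient is divided by $p_j$. The variance is then $\sum_ja_j^2(1/p_j-1)$. Define
$$\Phi(a)=\inf\Big\{\sum_j\frac{a_j^2}{p_j}:\ p>0,\ \sum_sp_{v,s}\le1\ \ \forall v,\ \sum_jp_j\le m\Big\},\qquad \Psi(a)=\Phi(a)-\|a\|_2^2 .$$
Then $\Psi(a)$ is the variance of MMFL-GVR, which is our benchmark. For $a>0$, put $M_v=\sum_sa_{v,s}$. The minimizer found in [3] can be written as
$$p_{v,s}(a)=\frac{a_{v,s}}{\max\{M_v,\lambda\}},\qquad \lambda=\min_{H\subseteq[V],\,|H|<m}\frac{\sum_{v\notin H}M_v}{m-|H|}. \tag{1}$$

**Lemma 1 (Separate concavity).** On the nonnegative orthant, $\Psi$ is continuous and is concave in each coordinate separately. If $0\le a\le a'$, then $\Phi(a')-\Phi(a)\le\|a'\|_1^2-\|a\|_1^2$.

**Definition 1 (Optimal overhead).** Let $\gamma_k^*(S,V,m)$ be the infimum of the numbers $\gamma$ with the following property. For every $D$, $L$ and $\delta>0$, some unbiased $k$-probe protocol satisfies, on all instances,
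$$\mathrm{Var}\le\Psi(a)+\gamma\|a\|_2^2+2\delta\|a\|_1+\delta^2. \tag{2}$$

The terms in $\delta$ account for finite differences. Reducing $\delta$ requires no extra evaluations.

## 4 Variance-Reduced Client Sampling from Loss Values

### 4.1 Probe-Based Variance-Reduced Sampling

Let $\mu_k$ be the mean norm of a standard Gaussian vector in $\mathbb R^k$. For each pair $j$, draw independent directions $u_{j,1},\dots,u_{j,k}\sim\mathcal N(0,I_D)$ and set
$$\hat a_j=\frac1{\mu_k}\Big(\sum_{l=1}^k\langle g_j,u_{j,l}\rangle^2\Big)^{1/2},\qquad \hat g_j=\frac{\hat a_j}{a_j}\,g_j ,$$
with $\hat g_j=0$ if $g_j=0$. The number $\hat a_j$ is a poor estimate of $\|g_j\|$. However, it is the exact norm of $\hat g_j$, and $\mathbb E\hat g_j=g_j$. We therefore run gradient-based sampling on the vectors $\hat g_j$.

The quotient $(f_j(w_s+tu)-f_j(w_s))/t$ is within $Lt\|u\|^2/2$ of $\langle g_j,u\rangle$. By taking $t$ small and rounding up, a processor obtains from $k+1$ loss values a number $\tilde a_j$ with
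$$\hat a_j<\tilde a_j\le\hat a_j+\delta/(SV). \tag{3}$$

**Algorithm 1: MMFL-PVR (one round)**

1. Each processor probes each of its models and reports $\tilde a_j$.
2. The server computes $p=p(\tilde a)$ from Eq. (1).
3. Independently, each processor $v$ receives model $s$ with probability $p_{v,s}$.
4. Each assigned pair computes $g_j$, and then computes and uploads $\hat g_j$.
5. The server sets $\widehat G_s=\sum_{v\text{ assigned to }s}\hat g_{v,s}/p_{v,s}$.

**Theorem 1 (Variance of MMFL-PVR).** For all $S,V,m$ and $k\ge1$, MMFL-PVR is unbiased and satisfies Eq. (2) with
$$\gamma=\gamma_k:=\frac{k}{\mu_k^2}-1 .$$
In particular, two loss values give $\gamma_1=\pi/2-1$, and three give $\gamma_2=4/\pi-1$.

**Interpretation:** The bound does not depend on the dimension or on any relation between losses and gradients. If every MMFL-GVR probability is at most $p_{\max}<1$, then $\Psi(a)\ge(1/p_{\max}-1)\|a\|_2^2$. As $\delta\to0$, the bound therefore gives
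$$\mathrm{Var}\le\Big(1+\gamma_k\frac{p_{\max}}{1-p_{\max}}\Big)\Psi(a).$$
For $p_{\max}=0.1$, two loss values come within 6.4% of MMFL-GVR. Each pair still reports one scalar, and only assigned pairs compute gradients.

### 4.2 Comparison with LVR and GVR

**Theorem 2 (Optimality).** For all $S,V,m$,
$$\gamma_0^*(S,V,m)=\frac{SV}{m}-1 .$$
For all $V,m$ and $k\ge1$,
$$\lim_{S\to\infty}\gamma_k^*(S,V,m)=\gamma_k .$$
Both lower bounds hold for nonnegative quadratic losses with identity Hessian.

In the sense of Eq. (2), the information used by MMFL-LVR gives no better guarantee than uniform sampling. One more loss value lowers the constant from $SV/m-1$ to at most $\pi/2-1$. Adaptive probes, correlated assignments and nonlinear aggregation cannot improve this uniformly in $S$.

One might expect the remaining overhead to come from assigning models with the wrong probabilities. When $m=V$, those probabilities are $a_{v,s}/M_v$, and they can in fact be matched exactly.

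**Theorem 3 (Exact assignment from one probe).** There is a randomized rule that, for every nonzero $a\in[0,\infty)^S$, observes only independent $y_s\sim\mathcal N(0,a_s^2)$ and selects $s$ with probability exactly $a_s/\sum_la_l$.

Here $y_s$ is one exact directional derivative, as given by forward-mode differentiation. The proof of Theorem 2 locates the actual obstacle: an unbiased aggregator must also estimate the normalizer $\sum_la_l$, which acts as a global step size.

## 5 Leveraging Stale Information with Probes

### 5.1 Optimal Stale Weights from a Third Loss Value

MMFL-StaleVR [3] stores a past update $h_j$ and samples only the residual $g_j-\beta_jh_j$. The best weight is $\beta_j=\langle g_j,h_j\rangle/\|h_j\|^2$. In [3], it is either computed from all current gradients or extrapolated from earlier rounds.

The numerator is a directional derivative, so one probe along $h_j$ gives an arbitrarily accurate value $\tilde\beta_j$. We then run MMFL-PVR on the functions $f_j(w)-\tilde\beta_j\langle h_j,w\rangle$ and add $\sum_v\tilde\beta_{v,s}h_{v,s}$ to $\widehat G_s$.

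**Corollary 1.** This protocol is unbiased and uses three loss values per pair. Let $a'_j=\min_\beta\|g_j-\beta h_j\|$. As the finite-difference steps tend to zero,
$$\limsup\mathrm{Var}\le\Psi(a')+(\pi/2-1)\|a'\|_2^2 .$$

Here $\Psi(a')$ is the variance of MMFL-StaleVR when its weights and probabilities are both chosen optimally from all gradients.

### 5.2 The Value of Reports over a Training Run

We now count the client contacts needed to train a model $F=\frac1N\sum_{i=1}^Nf_i$ from $w_0=0$. Here $f_i$ is client $i$'s unweighted loss, which may be nonconvex.

**Assumption 2 (First-moment bounds).** We have $F(0)-\inf F\le\Delta$ and, for all $x,y$,
$$\frac1N\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|,\qquad \frac1N\sum_i\|\nabla f_i(x)-\nabla F(x)\|\le\sigma .$$

This allows a few clients to dominate, and allows their identity to change during training.

A *gradient query* returns $f_i(x)$ and $\nabla f_i(x)$. A *contact* is a maximal run of consecutive gradient queries to one client, so many local steps count as one contact. A *silent* method makes only gradient queries. A *reporting* method may also obtain loss values from any client without a contact.

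Both kinds of method may be randomized and adaptive, and may store everything they see. Their total number of queries may have any finite bound independent of $D$. The *contact complexity* is the least number of contacts that guarantees $\mathbb E\|\nabla F(\hat w)\|^2\le\varepsilon^2$ under Assumption 2 in every dimension.

**Theorem 4 (Contact complexity).** Let $n=\min\{N,\lceil\sigma^2/\varepsilon^2\rceil\}$ and $\Lambda=L\Delta/\varepsilon^2$. There is an absolute constant $C$ such that, if $N\ge2$, $\sigma\ge C\varepsilon$ and $\Lambda\ge C\sqrt n$, the contact complexity is
$$\Theta(N\Lambda)\ \text{ for silent methods},\qquad \Theta(\sqrt n\,\Lambda)\ \text{ for reporting methods}.$$
The reporting upper bound uses at most three new loss values per client per step. The reporting lower bound holds even if gradient norms and inner products between gradients are also free.

**Interpretation:** Without reports, no use of stale updates, local training or learned sampling improves the worst-case order of full participation. With reports, first-moment assumptions give the rate that SPIDER obtains from second moments.

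For the upper bound, Theorem 1 is not enough. When one client dominates, its overhead does not decrease with the budget. The following estimator removes that problem.

**Lemma 2 (Priority sampling from one probe).** Consider $N$ functions with a known smoothness bound and gradients $g_1,\dots,g_N$ at a given point. For any integer $b\ge2$ and any $\delta>0$, two values of each function and at most $b$ gradients give an unbiased estimate of $\sum_ig_i$ with variance at most
$$\frac6b\Big(\sum_i\|g_i\|+\delta\Big)^2 .$$
The variance is zero if $b\ge N$.

## 6 Evaluation on a Worked Example

We ran no experiments, and the values below follow from the formulas above. Take $S=5$ and $m=V/10$, as in one setting of [3]. Suppose that all weighted losses are equal, that 10% of the pairs have $a_j=10$, and that the rest have $a_j=1$. Then $\lambda=95$, and no processor limit is active. Let $\delta\to0$.

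| Method | Work at an unassigned pair | Variance divided by $SV$ | Ratio to GVR |
|---|---|---|---|
| MMFL-LVR | 1 loss value | 534.1 | 3.15 |
| MMFL-PVR, $k=1$ | 2 loss values | at most 175.9 | at most 1.04 |
| MMFL-PVR, $k=2$ | 3 loss values | at most 172.6 | at most 1.02 |
| MMFL-GVR | 1 gradient | 169.6 | 1 |

## 7 Conclusion

Two loss values per processor and model recover gradient-based sampling up to an explicit overhead, and a third recovers the optimal stale weights. Over a full run, loss reports are worth as much as exact gradient norms, up to constant factors.

Our analysis treats one gradient per task and assumes exact loss evaluations on the same data. It does not cover the variance of multi-step local updates. The constant $\gamma_k$ is optimal uniformly in the number of models, and its exact counterpart for a fixed $S$ remains open.

## 8 Supplementary Material

### 8.1 Proof of Lemma 1

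Let $a>0$ and $\lambda_v=\max\{M_v,\lambda\}$. By the definition of $\lambda$, every set $H$ satisfies $|H|\lambda+\sum_{v\notin H}M_v\ge m\lambda$, and some $H$ gives equality. Minimizing over $H$ gives $\sum_v\min\{\lambda,M_v\}=m\lambda$.

Thus $p(a)$ has row sums $\min\{1,M_v/\lambda\}$ and total $m$. It satisfies the KKT conditions with multiplier $\lambda^2$ for the budget and $\lambda_v^2-\lambda^2$ for row $v$. This verifies Eq. (1).

The function $\Phi$ is a partial minimum of a jointly convex function. It is therefore convex and finite on $\mathbb R^{SV}$, hence continuous. At $a>0$, it is touched from above by the smooth function $x\mapsto\sum_jx_j^2/p_j(a)$. It is thus differentiable there, with
$$\partial_j\Phi(a)=2\lambda_v,\qquad \partial_j\Psi(a)=2(\lambda_v-a_j),\qquad j=(v,s).$$

Each denominator $m-|H|$ is at least $1$, so $\lambda_v$ is $1$-Lipschitz in $a_j$. Hence $\partial_j\Psi$ is nonincreasing in $a_j$, which proves separate concavity. Also $\lambda_v\le\|a\|_1$, and integrating from $a$ to $a'$ gives the stated inequality. Both claims extend to the boundary by continuity. ∎

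### 8.2 Proofs of Theorem 1 and Corollary 1

The variables $\hat a_j$ are independent, with mean $a_j$ and variance $\gamma_ka_j^2$. Given the probes, $\widehat G_s$ has mean $\sum_v\hat g_{v,s}$. This proves unbiasedness, and these conditional means have total variance $\gamma_k\|a\|_2^2$.

By Eq. (3) and Lemma 1, the total conditional variance is
$$\sum_j\hat a_j^2\Big(\frac1{p_j(\tilde a)}-1\Big)\le\Phi(\tilde a)-\|\hat a\|_2^2\le\Psi(\hat a)+2\delta\|\hat a\|_1+\delta^2 .$$
Applying Jensen's inequality to one coordinate at a time gives $\mathbb E\Psi(\hat a)\le\Psi(a)$. The law of total variance now gives Eq. (2).

For Corollary 1, subtracting a known linear function preserves smoothness and needs no further loss values. Apply Theorem 1 to the residual functions and use the continuity of $\Psi$. ∎

### 8.3 Proof of Theorem 2

Take $w_s=0$ and $f_j(w)=2+\langle g_j,w\rangle+\frac12\|w\|^2$, with $\|g_j\|\le2$. The value at $0$ carries no information. Each probe is one linear measurement of $g_j$, and an upload reveals at most $g_j$.

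**No probes.** Uniform probabilities $m/(SV)$ give variance $(SV/m-1)\|a\|_2^2$, which proves the upper bound.

Conversely, the assignment has the same law on all the instances above. Some pair $j=(v,s)$ is assigned with probability $p\le m/(SV)$. Consider the two instances in which $g_j=\pm g$ for a unit vector $g$, and all other gradients vanish. Both have $\Psi(a)=0$.

Run the protocol on both with the same random seed. Half the difference of the two outputs for model $s$ has mean $g$, and it vanishes unless $j$ is assigned. By Cauchy–Schwarz, its variance is at least $1/p-1$. Hence one of the two outputs has variance at least $SV/m-1$. Let $\delta\to0$.

**The prior for $k\ge1$.** Fix a positive $\gamma>\liminf_S\gamma_k^*$ and an $S$ with $\gamma_k^*<\gamma$. In each dimension $D$, take a protocol satisfying Eq. (2) with $\delta=1/D$. Below, $o(1)$ refers to $D\to\infty$ with $S$ fixed.

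Give zero gradients to all processors except the first. Let $g_{1,s}=r_s\theta_s$, where $r_s$ is uniform on $[1,2]$ and $\theta_s$ is uniform on the unit sphere, all independently. Write $\mathbf r=(r_s)_s$ and $A=\sum_sr_s$. Then $\Phi(a)=A^2$, so
$$\sum_s\mathbb E\big[\|\widehat G_s\|^2\mid\mathbf r\big]\le A^2+\gamma\|\mathbf r\|_2^2+o(1). \tag{4}$$

We may assume that each model is probed in exactly $k$ orthonormal directions, since this only adds information. Let $P_s$ project onto their span, and put $Y_s=\sqrt D\,\|P_sg_{1,s}\|/\mu_k$. Let $\mathcal F$ contain the seed and all reports.

By rotation invariance, the coordinates of the vectors $\theta_s$ in the adaptively chosen frames are again independent uniform unit vectors, independent of $\mathbf r$ and the seed. This has three consequences.

- The pairs $(r_s,Y_s)$ are i.i.d. copies of a pair $(r,Y)$, and $\mathbb E[\|P_s\theta_s\|^2\mid\mathbf r]=k/D$.
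- Given $\mathcal F$ and the other gradients, $r_s$ has its conditional law given $Y_s$.
- Given also $r_s$, the vector $\theta_s$ has mean $P_s\theta_s$.

Let $J$ be the model assigned to the first processor, with $J=1$ if there is none.

**The protocol must estimate $A$.** On $\{J\ne s\}$, the outputs depend only on $\mathcal F$ and the gradients other than $g_{1,s}$. Unbiasedness therefore gives
$$A=\mathbb E[\langle\widehat G_J,\theta_J\rangle\mid\mathbf r]+\sum_s\mathbb E[\mathbf 1_{J\ne s}\langle\widehat G_s,P_s\theta_s\rangle\mid\mathbf r].$$
The last sum is $o(1)$ uniformly in $\mathbf r$, by Eq. (4) and Cauchy–Schwarz. Put $X=\langle\widehat G_J,\theta_J\rangle-A$. Using Eq. (4) again,
$$\mathbb E[X\mid\mathbf r]=o(1),\qquad \mathbb EX^2\le\gamma S\,\mathbb Er^2+o(1). \tag{5}$$

**One upload barely helps to estimate $A$.** Fix a bounded function $h$ on $[1,2]$ and define
$$\bar h(Y)=\mathbb E[h(r)\mid Y],\qquad \zeta=h(r)-\bar h(Y),\qquad \omega=\bar h(Y)-\mathbb E[\bar h(Y)\mid r].$$
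Let $\zeta_s,\omega_s$ be the copies for model $s$. Since $\zeta_s+\omega_s$ is a bounded function of $r_s$, Eq. (5) gives
$$\mathbb E\Big[X\sum_s\omega_s\Big]=-\mathbb E\Big[X\sum_s\zeta_s\Big]+o(1).$$

On $\{J\ne s\}$, the variable $X+r_s$ depends only on $\mathcal F$ and the other gradients. Given these, $\zeta_s$ has mean zero. Hence
$$\sum_s\mathbb E[(X+r_s)\zeta_s]=\mathbb E[(X+r_J)\zeta_J].$$
The $\omega_s$ are i.i.d. with mean zero. Combining the last two identities with Cauchy–Schwarz gives
$$S\,\mathbb E[r\zeta]\le\sqrt S\,\|X\|_{L^2}\|\omega\|_{L^2}+2\|h\|_\infty(\|X\|_{L^2}+2)+o(1).$$

As $D\to\infty$, the density of $Y/r$ converges locally uniformly, hence in $L^1$, to that of $\|\mathcal N(0,I_k)\|/\mu_k$. Since $h$ is bounded, $\mathbb E[r\zeta]$ and $\|\omega\|_{L^2}$ converge to their values under this limit law, which we use from now on. Apply Eq. (5), divide by $S$, and let $S\to\infty$ through values with $\gamma_k^*<\gamma$. This gives
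$$\mathbb E[r\zeta]\le\sqrt{\gamma\,\mathbb Er^2}\;\|\omega\|_{L^2}. \tag{6}$$

**Choosing $h$.** Since $\mathbb E[Y\mid r]=r$, we have $\mathbb E[rh(r)]=\mathbb E[Yh(r)]=\mathbb E[Y\bar h(Y)]$. Therefore
$$\mathbb E[r\zeta]=\mathbb E[(Y-r)\bar h(Y)]=\mathbb E[(Y-r)\omega].$$

The functions $\bar h$ are dense in $L^2(Y)$. Indeed, if $t(Y)$ is orthogonal to all of them, then $\mathbb E[t(Y)\mid r]=0$. That is,
$$\int_0^\infty t(y)\,y^{k-1}e^{-\mu_k^2y^2/(2r^2)}\,dy=0\quad\text{for almost all } r\in[1,2].$$
Uniqueness of Laplace transforms gives $t=0$.

Choose a sequence of functions $h$ with $\bar h(Y)\to Y$ in $L^2$. Then $\omega\to Y-r$, and $\mathbb E(Y-r)^2=\gamma_k\mathbb Er^2$. In the limit, Eq. (6) gives $\gamma\ge\gamma_k$. Theorem 1 supplies the matching upper bound. ∎

### 8.4 Proof of Theorem 3

If $C$ is Cauchy with scale $\tau>0$ and $a>0$, direct integration gives
$$\mathbb E\frac{a^2}{a^2+C^2}=\frac a{a+\tau}. \tag{7}$$

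Discard the indices with $y_s=0$, which are almost surely those with $a_s=0$. If one index remains, select it. Otherwise, let $Z_1,\dots,Z_S$ be standard normal and let $R>0$ be such that $R^2/2$ is standard exponential, all independent. Define
$$C_s=\sum_{l\ne s}\frac{y_l}{Z_l},\qquad q_s(y)=1-\mathbb E\Big[\cos\frac{Ry_s}{C_s}\ \Big|\ y\Big]\in[0,2].$$
The function $q_s$ does not involve $a$.

Unconditionally, $C_s$ is Cauchy with scale $\sum_{l\ne s}a_l$ and is independent of $(y_s,R)$. Averaging over $y_s$, then $R$, then $C_s$ gives
$$\mathbb Eq_s(y)=1-\mathbb E\exp\Big(-\frac{a_s^2R^2}{2C_s^2}\Big)=\mathbb E\frac{a_s^2}{a_s^2+C_s^2}=\frac{a_s}{\sum_la_l}.$$

By symmetry, $\sum_sq_s(y)-1$ is a bounded function of $(y_l^2)_l$. Its mean is zero for every $a>0$, so it vanishes almost everywhere by uniqueness of multivariate Laplace transforms. Thus $q(y)$ is almost surely a probability vector, and we select $s$ with probability $q_s(y)$. ∎

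### 8.5 Proof of Lemma 2

If $b\ge N$, collect all gradients. Otherwise, put $a_i=\|g_i\|$ and $A=\sum_ia_i$. Let $y_i=\langle g_i,u_i\rangle$ for independent standard Gaussian vectors $u_i$. As in Eq. (3), two function values give $\tilde y_i$ with
$$|y_i|<\tilde y_i\le|y_i|+\sqrt{2/\pi}\,\delta/N.$$

Draw independent $U_i$ uniform on $(0,1)$ and $Z_i$ standard normal, and set $W_i=\sqrt{(1-U_i)/U_i}\,/|Z_i|$. Call $\tilde y_iW_i$ the *priority* of $i$. Let $\tau$ be the $(b+1)$-st largest priority, and request the gradients with the $b$ largest priorities. *Keep* a requested index if $|y_i|W_i>\tau$, which can be checked once $g_i$ is known. Output
$$\sum_i\omega_ig_i,\qquad \omega_i=\mathbf 1_{i\text{ kept}}\Big(1+\frac\tau{a_i}\Big).$$
Indices with $a_i=0$ are never kept and may be ignored.

**Means and covariances.** For fixed $t>0$, Eq. (7) gives
$$\Pr(|y_i|W_i>t)=\mathbb E\frac{y_i^2}{y_i^2+t^2Z_i^2}=\frac{a_i}{a_i+t}.$$
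Let $\tau_i$ be the $b$-th largest priority among indices other than $i$. Index $i$ is kept exactly when $|y_i|W_i>\tau_i$, and then $\tau=\tau_i$. Hence $\mathbb E\omega_i=1$ and $\mathbb E\omega_i^2=1+\mathbb E\tau_i/a_i$.

For $i\ne l$, let $\tau_{il}$ be the $(b-1)$-st largest of the remaining priorities. Both indices are kept exactly when $|y_i|W_i$ and $|y_l|W_l$ exceed $\tau_{il}$, and then $\tau=\tau_{il}$. Hence $\mathbb E\omega_i\omega_l=1$. The estimate is therefore unbiased, with variance $\sum_ia_i\mathbb E\tau_i$.

**The threshold.** We have $\Pr(W_i>t)=\mathbb E(1+t^2Z_i^2)^{-1}\le\sqrt{\pi/2}/t$. The expected number of priorities above $t$ is thus at most $(A+\delta)/t$. A union bound over sets of $b$ indices gives
$$\Pr(\tau_i>t)\le\frac{((A+\delta)/t)^b}{b!}\le\Big(\frac{e(A+\delta)}{bt}\Big)^b .$$
Integrating the minimum of this bound and $1$ gives $\mathbb E\tau_i\le e(A+\delta)/(b-1)\le6(A+\delta)/b$. ∎

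### 8.6 Proof of Theorem 4: Upper Bounds

Assumption 2 makes $F$ and each $f_i/N$ $L$-smooth. Gradient descent with full participation gives the silent bound $O(N\Lambda)$.

For reporting methods, we use the recursion of [15] with the estimator of Lemma 2 and $\delta=\varepsilon$. Let $Q=\lceil\sqrt n\rceil\le n$, and let $T$ be the least multiple of $Q$ that is at least $10\Lambda$. For $0\le t<T$, set $w_{t+1}=w_t-v_t/(2L)$, with $v_t$ defined as follows.

**If $Q$ divides $t$,** estimate $\nabla F(w_t)$ with $b=120n$. Either the estimate is exact, or $n\ge\sigma^2/\varepsilon^2$ and its conditional variance is at most
$$\frac{(\sigma+\|\nabla F(w_t)\|+\varepsilon)^2}{20n}\le0.4\varepsilon^2+\frac{0.1}n\|\nabla F(w_t)\|^2 .$$

**Otherwise,** apply Lemma 2 with $b=120Q$ to the functions $x\mapsto(f_i(w_t+x)-f_i(w_{t-1}+x))/N$ at $x=0$, and add the result to $v_{t-1}$. This takes three new loss values per client. The gradient norms sum to at most $\|v_{t-1}\|/2$, so the added variance is at most $(0.025\|v_{t-1}\|^2+0.1\varepsilon^2)/Q$.

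These errors are martingale differences, and each affects at most $Q$ steps. Thus $e_t=v_t-\nabla F(w_t)$ satisfies
$$\sum_t\mathbb E\|e_t\|^2\le0.5T\varepsilon^2+0.1\sum_t\mathbb E\|\nabla F(w_t)\|^2+0.025\sum_t\mathbb E\|v_t\|^2 .$$
Smoothness gives
$$4L\big(F(w_t)-F(w_{t+1})\big)\ge\|\nabla F(w_t)\|^2+\tfrac12\|v_t\|^2-\|e_t\|^2 .$$
Summing, we obtain $0.9\sum_t\mathbb E\|\nabla F(w_t)\|^2\le4L\Delta+0.5T\varepsilon^2\le0.9T\varepsilon^2$. A uniformly chosen iterate therefore meets the target. The number of contacts is at most $240QT=O(n+\sqrt n\Lambda)=O(\sqrt n\Lambda)$. ∎

### 8.7 Proof of Theorem 4: Lower Bounds

**Chains.** Fix a smooth nondecreasing function $\vartheta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix a smooth, nonnegative, nondecreasing function $\varphi$ whose derivative has compact support and is at least $5$ on $[-1,4]$.

Take $K$ chains of length $T$, with coordinates $z_{c,j}$ and the convention $z_{c,0}=4$. Define the link $\ell_{c,j}$ and its private part $e_{c,j}$ by
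$$\ell_{c,j}(z)=\vartheta(z_{c,j-1}-3)\,\varphi(z_{c,j}),\qquad e_{c,j}(z)=\ell_{c,j}(z)\Big[1-\vartheta\Big(\sum_{l\ge j}(z_{c,l}-1)_+^3\Big)\Big].$$
Give each link an owner $o_{c,j}\in[N]$, and put
$$H=-\sum_{c,j}\ell_{c,j},\qquad h_i=H+\sum_{c,j}\big(1-N\mathbf 1_{o_{c,j}=i}\big)e_{c,j}.$$
The functions $h_i$ average to $H$.

**Regularity.** In this proof, $O(\cdot)$ hides absolute constants. The Hessian of $H$ is tridiagonal with bounded entries, and $\|\nabla H\|=O(\sqrt{KT})$.

Where the sum of cubes is at most $1$, its gradient has norm at most $3$ and its Hessian has norm at most $6$. Elsewhere $e_{c,j}$ vanishes. So the gradient and Hessian of $e_{c,j}$ have norm $O(1)$.

On the support of $e_{c,j}$, we have $z_{c,j-1}\ge3$ and $z_{c,l}\le2$ for all $l\ge j$. Within one chain, these supports are disjoint. Since $\frac1N\sum_i|1-N\mathbf 1_{o_{c,j}=i}|\le2$, it follows that
$$\frac1N\sum_i\|\nabla h_i(z)-\nabla H(z)\|=O(K).$$
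Integrating the Hessians along a segment likewise gives
$$\frac1N\sum_i\|\nabla h_i(z)-\nabla h_i(z')\|\le O(1)\sum_c\|z_c-z'_c\|=O(\sqrt K)\,\|z-z'\| .$$

If $z_{c,T}<4$, let $j$ be the first index with $z_{c,j}<4$. Then
$$z_{c,j}+\partial_{c,j}H(z)\le z_{c,j}-\varphi'(z_{c,j})\le-1. \tag{8}$$

**Embedding.** Let $U$ be a uniformly random $D\times KT$ matrix with orthonormal columns $u_{c,j}$. Set
$$\rho(x)=\frac{x}{\sqrt{1+\|x\|^2/R^2}},\qquad z(x)=U^\top\rho(x),\qquad f_i(x)=\tfrac12\|x\|^2+h_i(z(x)).$$
The Jacobian of $\rho$ has norm at most $1$ and is $O(1/R)$-Lipschitz. For $R$ large in terms of $K$ and $T$, Assumption 2 therefore holds with
$$L=C_0\sqrt K,\qquad \sigma=C_0K,\qquad \Delta=C_0KT,$$
where $C_0\ge1$ is absolute.

Outside a ball of radius $O(\sqrt{KT})$, the quadratic term gives $\|\nabla F(x)\|\ge\sqrt K$. Inside that ball, $U^\top\nabla F(x)$ is within $0.1$ of $z+\nabla H(z)$ once $R$ is large, uniformly in $D$. By Eq. (8),
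$$\|\nabla F(x)\|\ge\sqrt K/2\quad\text{whenever } z_{c,T}(x)<4\text{ for at least }K/2\text{ chains}. \tag{9}$$

**What a method learns.** We use two choices of owners.

- For silent methods, $K=1$ and the owners are independent and uniform.
- For reporting methods, $K\le N/2$ and the links of chain $c$ alternate between clients $2c-1$ and $2c$.

Initially all columns are *hidden*. The first hidden link of a chain is its *frontier*. At every query point $x$, we disclose all of $z(x)$. At a gradient query to client $i$, we also disclose whether $i$ owns a frontier. If it does, we reveal that column and the frontier advances.

Call a query *bad* if $|z_{c,j}(x)|\ge1$ for a column that was hidden when the query was made. Treat the output as a last query that reveals no column.

At a query that is not bad, all links beyond the frontier vanish locally, and $e_{c,j}=\ell_{c,j}$ locally at the frontier. Earlier terms are locally independent of the hidden coordinates. So $h_i$ depends locally only on revealed coordinates and on a frontier that $i$ owns. Until the first bad query, the answers to gradient queries are thus functions of the disclosed data.

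With the fixed owners of the second choice, $f_i(x)$ is determined by $x$ and $z(x)$. Also $\nabla f_i(x)=\alpha U\nabla h_i(z(x))+\beta x$, where the scalars $\alpha,\beta$ are determined by $x$ and $z(x)$. All losses, gradient norms and inner products between gradients are therefore functions of the disclosed data as well.

**Bad queries are unlikely.** Stop the run at the first bad query. Let $W$ be the span of the query points and revealed columns, and let $\kappa$ be the largest value of $\|P_Wu\|$ over hidden columns $u$. Given the seed, the owners and the disclosed data, the law of $U$ is invariant under rotations that fix $W$ pointwise.

A new query point therefore increases each $\|P_Wu\|^2$ by at most $1/(D-\dim W)$ in expectation. Revealing a column $u'$ increases it by at most $\kappa^4/(1-\kappa^2)$, because
$$\langle u,u'-P_Wu'\rangle=-\langle P_Wu,P_Wu'\rangle.$$
The number of steps is bounded independently of $D$. By induction on the steps, $\kappa\to0$ in probability throughout the run as $D\to\infty$. At a query point, every hidden coordinate satisfies $|z_{c,j}(x)|\le\kappa R$. For large $D$, a bad query thus has probability at most $1/6$.

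**Counting contacts.** With alternating owners, each contact reveals at most one column. A method with fewer than $KT/2$ contacts leaves the last column hidden in at least $K/2$ chains.

With random owners, let $X_j$ be the number of distinct clients queried while link $j$ is the frontier, including its owner. If the run ends early, define the remaining counts by continuing to try clients in a fixed order. The owner is always uniform among the clients not yet tried for that link. So the $X_j$ are independent and uniform on $[N]$.

Revealing the last column takes at least $\sum_j(X_j-1)$ contacts. This sum is symmetric about $T(N-1)/2$. A method with fewer than $T(N-1)/2$ contacts therefore leaves the last column hidden with probability at least $1/2$.

In both cases, Eq. (9) gives $\|\nabla F(\hat w)\|\ge\sqrt K/2$ with probability at least $1/3$.

**Scaling.** Replace $f_i(x)$ by $(4\varepsilon\eta/\sqrt K)\,f_i(x/\eta)$, where $\eta=4C_0\varepsilon/L$. Then $\mathbb E\|\nabla F(\hat w)\|^2\ge4\varepsilon^2/3$, so the method fails on some instance. The three constants of Assumption 2 become
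$$L,\qquad 4C_0\varepsilon\sqrt K,\qquad 16C_0^2\sqrt K\,T\varepsilon^2/L .$$
Choose $T=\lfloor\Lambda/(16C_0^2\sqrt K)\rfloor$. For silent methods, take $K=1$. For reporting methods, take
$$K=\Big\lfloor\min\Big\{\frac N2,\frac{\sigma^2}{16C_0^2\varepsilon^2}\Big\}\Big\rfloor=\Theta(n).$$
With $C=16C_0^2$, we have $1\le K\le n$ and $T\ge1$, and the instance satisfies Assumption 2 with the prescribed $L,\sigma,\Delta$. The resulting lower bounds are $T(N-1)/2=\Omega(N\Lambda)$ and $KT/2=\Omega(\sqrt n\,\Lambda)$. ∎
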